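\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathcal{E}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}

\title[On stabilization and the number of steady Bingham flows]
{On stabilization and the number of steady flows\\ in a model of rigid-viscoplastic media\\ with forces in $H^{-1}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

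\begin{quote}
{\bf Abstract.} We study steady 3D Bingham flows in a bounded Lipschitz domain with the no-slip condition, a positive yield stress and a strongly monotone viscous law of linear growth. Forces belong to the dual $V'$ of the energy space and may be arbitrarily large. We prove that arbitrarily close to every steady flow there is a locally exponentially stable one, maintained by a time-independent control that is arbitrarily small in $V'$. For almost every force, with respect to any nondegenerate Gaussian measure on $V'$ or $L_2$, the number of steady flows is finite and odd. In contrast, a Baire generic force in $V'$ has either exactly one steady flow, or a Cantor set of them together with infinitely many disjoint trapping regions. For constant viscosity and bounded yield stress the second alternative is generic in a nonempty open set of forces, in every domain. For this model the Foias--Temam finiteness theorem in $V'$ is therefore true in measure and false in category.
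\end{quote}

\section{Introduction}
A Bingham medium deforms only where the stress exceeds a threshold, and elsewhere it moves rigidly. This law is used for muds, pastes, fresh concrete and waxy oils. Its mathematical theory goes back to Duvaut and Lions \cite{DL}, who wrote the equations of motion as a variational inequality.

Artemov and Skobaneva \cite{AS} proved the existence of optimal controls for steady three-dimensional flows of such media with data of arbitrary size. In their setting one control may produce several flows, and the cost is minimized over all of them. This leaves two questions. How many flows does a control produce? And can the selected flow be maintained, if it happens to be unstable?

For the Navier--Stokes equations the first question was answered by Foias and Temam \cite{FT}, see also \cite{ST}. On an open dense set of forces the number of steady flows is finite, odd and locally constant. Their proof, which works equally for forces in $L_2$ and in $V'$, uses the Sard--Smale theorem and requires a smooth equation. The Bingham problem is not smooth, and differentiability is delicate even for scalar inequalities of this kind without convection \cite{CH, DM}; see \cite{DR} for a survey of the related control problems. As to the second question, an unstable eigenvalue of a Newtonian flow survives all small changes of that flow. We know of no earlier answer to either question for Bingham media with large data.

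We assume that the yield stress is positive and that the viscous law is strongly monotone and of linear growth. We prove the following.
\begin{itemize}
\item Every steady flow can be turned into a nearby exponentially stable one by a steady control, without feedback, that is arbitrarily small in $V'$ (Theorem~\ref{t1}).
\item Almost every force has a finite odd number of steady flows (Theorem~\ref{t2}).
\item A Baire generic force in $V'$ has either one steady flow or a continuum of them (Theorem~\ref{t3}).
\item For constant viscosity and bounded yield stress the second case occurs in every domain (Theorem~\ref{t4}).
\end{itemize}

The main point is the construction in Theorem~\ref{t1}. The control creates many thin rigid zones shaped like pendulums and hinged at the wall. They hardly disturb the given flow $v$, but they force a small perturbation $h$ to be almost parallel to $v$. The energy that $h$ draws from $v$ equals $\int\curl h\cdot(h\times v)\,dx$, and so it almost vanishes.

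Several ingredients have precedents. The large effect of many small obstacles is known from homogenization \cite{AL, CM}, and thin stiff bars were used to create nonlocal interactions in \cite{CS}. Sard's theorem for Lipschitz maps was applied to generic finiteness in finite dimensions in \cite{SH}. The swirling flow in the proof of Theorem~\ref{t4} is due to Yudovich \cite{YU}, see also \cite[Section~IX.2]{GA}. The passage from a dense set of stable states to infinitely many coexisting ones follows the pattern of Newhouse \cite{NE}.

\section{Formulation of the problem}
In a domain $\Omega\subset\mathbb{R}^3$ we consider the system
\begin{gather}
(v\cdot\nabla)v-\dv\sigma+\nabla p=f+u,\qquad \dv v=0,\label{e1}\\
\sigma=\mu(|\E|)\E+g\frac{\E}{|\E|}\ \text{ if }\E\neq0,\qquad |\sigma|\le g\ \text{ if }\E=0,\label{e2}\\
v|_{\partial\Omega}=0.\label{e3}
\end{gather}
Here $v$ is the velocity, $p$ the pressure, $\sigma$ the stress deviator, and $\E=\E(v)=\frac12(\nabla v+\nabla v^{T})$ the strain rate, with the Euclidean norm $|\E|$. The viscosity $\mu$, the yield stress $g=g(x)$ and the force $f$ are given, and $u$ is a control. The nonstationary system has the additional term $\partial_tv$ on the left of \eqref{e1}.

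\begin{remark}
Only the sum $f+u$ enters the system. When the control is not being varied, we denote this sum by $f$.
\end{remark}

\section{Function spaces}
Let $\VV$ be the space of smooth solenoidal fields with compact support in $\Omega$. Let $H$ and $V$ be its closures in $L_2$ and $H^1_0$. In a bounded Lipschitz domain, $V$ consists of all solenoidal fields in $H^1_0$, see \cite{TE}. We extend these fields by zero outside $\Omega$. We write
$$
(v,w)=\int_\Omega\E(v):\E(w)\,dx,\qquad \|v\|=(v,v)^{1/2},\qquad |v|_2=\|v\|_{L_2},
$$
and denote the norm of $V'$ by $\|\cdot\|_*$. For $v\in V$ we have $|\nabla v|_2^2=|\curl v|_2^2=2\|v\|^2$ and $\lambda_1|v|_2^2\le\|v\|^2$, where $\lambda_1=\lambda_1(\Omega)>0$. The embedding $V\hookrightarrow L_4$ is compact. Forces of class $C_c^\infty(\Omega)$ are dense in $V'$.

Put $b(v,h,w)=\int_\Omega(v\cdot\nabla)h\cdot w\,dx$. On $V$ this form is skew in its last two arguments. For $a\in L_4$ and $v,h,w\in V$ define
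$$
\langle\bB(v),w\rangle=b(v,v,w),\qquad
\langle\bL_ah,w\rangle=-\int_\Omega(a\otimes h+h\otimes a):\E(w)\,dx .
$$
Then $\|\bL_ah\|_*\le2\|a\|_{L_4}\|h\|_{L_4}$ and
\begin{equation}\label{e4}
\begin{gathered}
\bB(v+h)-\bB(v)=\bL_vh+\bB(h)=\bL_{v+h/2}\,h,\\
\langle\bB(v+h)-\bB(v),h\rangle=b(h,v,h).
\end{gathered}
\end{equation}

A \emph{rigid motion} is a field of the form $c+\omega\times x$. If $\E(h)=0$ in a connected open set, then $h$ is a rigid motion there.

\section{Main assumptions}
Throughout the paper we suppose that
\begin{itemize}
\item[(i)] {\it $\Omega$ is a bounded connected Lipschitz domain};
\item[(ii)] {\it $\mu$ is continuous and bounded on $[0,\infty)$, and there is $m>0$ such that, for all symmetric matrices $X$ and $Y$,}
$$
\bigl(\mu(|X|)X-\mu(|Y|)Y\bigr):(X-Y)\ge m|X-Y|^2;
$$
\item[(iii)] {\it $g\in L_2(\Omega)$ and $g>0$ almost everywhere.}
\end{itemize}

\begin{remark}
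Condition (ii) is stronger than the monotonicity required in \cite{AS}. It holds with $m=\mu(0)$ for every bounded, continuous, nondecreasing $\mu$ with $\mu(0)>0$. In particular, it covers the classical model $\mu={\rm const}$.
\end{remark}

\section{Variational formulation:\\ steady flows, stability and regular forces}
Let
$$
\langle\bM(v),w\rangle=\int_\Omega\mu(|\E(v)|)\E(v):\E(w)\,dx,\qquad
\phi(v)=\int_\Omega g|\E(v)|\,dx .
$$

\begin{definition}
A \emph{steady flow} for $f\in V'$ is a field $v\in V$ such that
$$
\langle\bM(v)+\bB(v)-f,z-v\rangle+\phi(z)-\phi(v)\ge0\qquad\forall z\in V.
$$
The set of these fields is denoted by $S(f)$.
\end{definition}

\begin{definition}
A \emph{nonstationary flow} for a time-independent force $f\in V'$ is a weakly continuous map $w\colon[0,\infty)\to H$ that belongs to $L_2(0,t;V)$ for all $t>0$ and satisfies the energy inequality
\begin{equation}\label{e5}
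\tfrac12|w(t)-z|_2^2+\int_s^t\bigl[\langle\bM(w)+\bB(w)-f,w-z\rangle+\phi(w)-\phi(z)\bigr]d\tau\le\tfrac12|w(s)-z|_2^2
\end{equation}
for every $z\in V$, for $s=0$ and almost every $s>0$, and for all $t\ge s$.
\end{definition}

This is the analogue of the Leray--Hopf energy inequality, and every strong solution satisfies it. Our estimates hold for all such flows, so uniqueness is not needed.

\begin{definition}
A flow $v\in S(f)$ is \emph{exponentially stable} if there is $\varepsilon_0>0$ such that every nonstationary flow for $f$ with $|w(0)-v|_2\le\varepsilon_0$ satisfies
$$
|w(t)-v|_2\le e^{-m\lambda_1t/8}\,|w(0)-v|_2\qquad\forall t\ge0 .
$$
A closed ball of positive radius in $H$ is \emph{trapping} for $f$ if it meets $S(f)$ and no nonstationary flow for $f$ that starts in it ever leaves it.
\end{definition}

The subdifferential $\partial\phi(v)$ consists of the functionals
\begin{equation}\label{e6}
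\langle\xi_q,w\rangle=\int_\Omega g\,q:\E(w)\,dx,\qquad |q|\le1,\quad q:\E(v)=|\E(v)|\ \text{ a.e.},
\end{equation}
where $q$ is a measurable symmetric matrix field. Thus $q=\E(v)/|\E(v)|$ where $\E(v)\ne0$, and elsewhere $q$ is restricted only by $|q|\le1$.

By (ii) and the theory of monotone variational inequalities \cite{LI}, the operator $\bR=(\bM+\partial\phi)^{-1}\colon V'\to V$ is well defined and has Lipschitz constant $1/m$. Set
$$
\bF\colon V'\to V',\qquad \bF(y)=y+\bB(\bR y).
$$
Then $\bR$ maps $\bF^{-1}(f)$ homeomorphically onto $S(f)$, with inverse $v\mapsto f-\bB(v)$.

The map $\bF$ is a compact perturbation of the identity. Hence the Leray--Schauder degree $\deg(\bF,D,f)$ is defined, and so is the index of an isolated solution of $\bF(y)=f$. Whenever we write $\deg(\bF,D,f)$, it is understood that $D$ is bounded and open and that $f\notin\bF(\partial D)$.

\begin{definition}
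A force $f$ is \emph{regular} if $\bF^{-1}(f)$ is finite and each of its points $y$ has index $\pm1$ and satisfies
\begin{equation}\label{e7}
\|y'-y\|_*\le C\|\bF(y')-f\|_*\qquad\text{for some $C$ and all $y'$ near $y$.}
\end{equation}
\end{definition}

\section{Theorems on stabilization and on the number of flows}

\begin{theorem}\label{t1}
Let {\rm(i)--(iii)} hold, and let $f\in V'$, $v\in S(f)$ and $\varepsilon>0$. There exist a control $u\in V'$ and an exponentially stable flow $v_1\in S(f+u)\cap\VV$ such that
$$
\|u\|_*<\varepsilon,\qquad\|v_1-v\|<\varepsilon .
$$
There is also a control $u'\in C^\infty_c(\Omega)$ with $\|u'\|_*<\varepsilon$ such that $f+u'$ has a trapping ball with center $v_1$ and radius less than $\varepsilon$.
\end{theorem}

\begin{theorem}\label{t2}
Let {\rm(i)--(iii)} hold.
\begin{itemize}
\item[(a)] If $f$ is regular, then $\#S(f)$ is odd, and the Hausdorff distance in $V$ between $S(f')$ and $S(f)$ is $O(\|f'-f\|_*)$ as $f'\to f$.
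\item[(b)] Let $Y$ be a dense subspace of $V'$ and let $\Lambda>0$. There are a finite-dimensional subspace $X\subset Y$ and a constant $C$, depending only on $\Omega,m,\Lambda,Y$, with the following property. For every $f\in V'$, the force $f+u$ is regular for almost every $u\in X$ with $\|f+u\|_*<\Lambda$, and
$$
\int_{\{u\in X:\ \|f+u\|_*<\Lambda\}}\#S(f+u)\,du\le C .
$$
\item[(c)] Regular forces are dense in $V'$. They have full measure for every nondegenerate Gaussian measure on $V'$ or on $L_2(\Omega;\mathbb{R}^3)$.
\end{itemize}
\end{theorem}

Introduce the open set
$$
\mathcal U=\{f\in V':\ \deg(\bF,D,f)<0\text{ for some }D\}.
$$
A set is \emph{residual} if it contains a countable intersection of open dense sets.

\begin{theorem}\label{t3}
Let {\rm(i)--(iii)} hold. A regular force belongs to $\mathcal U$ if and only if it has more than one steady flow. There is a residual set $\mathcal G\subset V'$ such that
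\begin{itemize}
\item[(a)] each $f\in\mathcal G\setminus\mathcal U$ has exactly one steady flow;
\item[(b)] for each $f\in\mathcal G\cap\mathcal U$, the set $S(f)$ contains a homeomorphic copy of the Cantor set, and $f$ has infinitely many pairwise disjoint trapping balls.
\end{itemize}
Moreover, for every $N$ the forces with at least $N$ steady flows contain an open dense subset of $\mathcal U$.
\end{theorem}

\begin{theorem}\label{t4}
Let {\rm(i)--(iii)} hold, with $\mu={\rm const}$ and $g\in L_\infty(\Omega)$. Then $\mathcal U\ne\varnothing$.
\end{theorem}

\begin{remark}
In particular, in every open subset of $\mathcal U$ the number of steady flows is unbounded, even among smooth forces. This holds however small the yield stress is.
\end{remark}

\begin{remark}
Smallness in Theorem~\ref{t1} and category in Theorem~\ref{t3} refer to the norm of $V'$. We do not know whether these statements hold for the $L_2$ norm. The stability in Theorem~\ref{t1} is local, and we do not claim that the basin of $v_1$ contains $v$.
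\end{remark}

The proofs use the following known facts.

\begin{lemma}[see {\cite[Chapters 12--14]{ZE}}]\label{l1}
Let $I+\bK$ be a continuous compact perturbation of the identity in a Banach space. It is proper on closed bounded sets. Its degree is additive, invariant under admissible compact homotopies, locally constant in the right-hand side $f$, and nonzero only if a solution exists. If $\bK$ takes values in a finite-dimensional subspace $X$, the degree equals the Brouwer degree of the restriction to $f+X$. Indices multiply under composition, and a homeomorphism has index $\pm1$. If $\bK$ is linear and $I+\bK$ is invertible, the index is $(-1)^\beta$, where $\beta$ is the total algebraic multiplicity of the eigenvalues of $\bK$ in $(-\infty,-1)$.
\end{lemma}

\begin{lemma}[see {\cite[Chapter 3]{EG}}]\label{l2}
A Lipschitz map $\Psi\colon\mathbb{R}^n\to\mathbb{R}^n$ is differentiable almost everywhere, and for every measurable set $A$
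$$
\int_{\mathbb{R}^n}\#\bigl(A\cap\Psi^{-1}(u)\bigr)\,du=\int_A|\det\Psi'|\,dx .
$$
\end{lemma}

\begin{lemma}[Banach--Mazur, see {\cite[Theorem 8.33]{KE}}]\label{l3}
Two players alternately choose the terms of a decreasing sequence of nonempty open subsets of a topological space. If the second player can always force the intersection to lie in a set $A$, then $A$ is residual.
\end{lemma}

We also record an a priori bound. If $y+t\bB(\bR y)=f$ with $0\le t\le1$, then testing with $\bR y$ gives
\begin{equation}\label{e8}
m\|\bR y\|\le\|f\|_*,\qquad\|y\|_*\le\|f\|_*+C\|f\|_*^2 .
\end{equation}
Hence $\bF$ is proper on $V'$, and $\deg(\bF,D,f)=1$ for all large balls $D$ centered at zero.

\section{Proof of the stabilization theorem}
Let $y\in V'$, $v=\bR y$ and $\xi=y-\bM(v)\in\partial\phi(v)$. Put
$$
\Delta_y(h)=\phi(v+h)-\phi(v)-\langle\xi,h\rangle\ge0 .
$$
If $\xi=\xi_q$, this is the integral of the nonnegative function $g\bigl(|\E(v+h)|-|\E(v)|-q:\E(h)\bigr)$. Therefore
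\begin{equation}\label{e9}
\Delta_y(h)\ge\int_Kg|\E(h)|\,dx\qquad\text{if }\E(v)=0\text{ and }q=0\text{ on }K .
\end{equation}
We call $y$ \emph{locked} if there is $C_0>0$ such that
\begin{equation}\label{e10}
-b(h,v,h)\le\tfrac m2\|h\|^2+\Delta_y(h)+C_0|h|_2^4\qquad\forall h\in V .
\end{equation}

\begin{lemma}\label{l4}
Let $y$ be locked, $v=\bR y$ and $f=\bF(y)$. Then:
\begin{itemize}
\item[(a)] $y$ is an isolated point of $\bF^{-1}(f)$ and has index $+1$;
\item[(b)] $v$ is exponentially stable;
\item[(c)] if $T$ is a sufficiently small closed ball in $H$ centered at $v$, and $D$ is a neighborhood of $y$, then for all $f'$ close enough to $f$ the ball $T$ is trapping, and every $y'\in\bF^{-1}(f')$ with $\bR y'\in T$ lies in $D$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\varepsilon_0^2=m\lambda_1/(8C_0)$. Let $y'\in V'$ and $h=\bR y'-v$. By (ii) and the convexity of $\phi$,
\begin{equation}\label{e11}
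\langle y'-y,h\rangle\ge m\|h\|^2+\Delta_y(h).
\end{equation}
Together with \eqref{e4} and \eqref{e10}, this gives
\begin{equation}\label{e12}
\bigl\langle y'-y+t(\bB(v+h)-\bB(v)),h\bigr\rangle\ge\tfrac m4\|h\|^2\qquad\text{if }|h|_2\le\varepsilon_0,\ \ 0\le t\le1 .
\end{equation}
Thus, near $y$, the homotopy $y'-y+t(\bB(\bR y')-\bB(v))$ can vanish only if $h=0$, and then $y'=y$. This proves (a).

Let $w$ be a nonstationary flow for $f'$. Put $h=w-v$, $e=|h|_2^2$ and $\eta=\|f'-f\|_*$. For $z=v$ the integrand in \eqref{e5} equals
$$
\langle\bM(w)-\bM(v),h\rangle+b(h,v,h)+\Delta_y(h)-\langle f'-f,h\rangle,
$$
which is at least $\frac m4\|h\|^2-C_0e^2-\eta^2/m$. Hence, for $s=0$ and almost every $s>0$, and for all $t\geq s$,
$$
e(t)\le e(s)+\int_s^t\Theta(e)\,d\tau,\qquad\Theta(e)=-\tfrac12m\lambda_1e+2C_0e^2+2\eta^2/m .
$$
Since $\Theta$ is locally Lipschitz, Gronwall's lemma shows that $e$ does not exceed the solution of $\bar e'=\Theta(\bar e)$, $\bar e(0)=e(0)$. On $[0,\varepsilon_0^2]$ we have $\Theta(e)\le-\frac14m\lambda_1e+2\eta^2/m$. Taking $\eta=0$ gives (b).

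The same bound shows that a ball $T$ of radius $\varepsilon\le\varepsilon_0$ is forward invariant when $\eta$ is small, because then $\Theta(\varepsilon^2)<0$. By (a), $T$ meets $S(f')$ for small $\eta$. Finally, let $\bF(y')=f'$ and $\bR y'=v+h\in T$. Then \eqref{e12} with $t=1$ gives $\|h\|\le4\eta/m$, and so $\|y'-y\|_*=O(\eta)$. This proves (c).
\end{proof}

Since $\bR$ and $\bF$ are continuous and smooth forces are dense in $V'$, Theorem~\ref{t1} follows from Lemma~\ref{l4} and the next statement.

\begin{proposition}\label{p1}
Locked points $y$ with $\bR y\in\VV$ are dense in $V'$.
\end{proposition}

We need two ways of cutting off a solenoidal field. For a ball $B$, the symbol $\theta B$ denotes the concentric ball whose radius is multiplied by $\theta$.

\begin{lemma}\label{l5}
Let $B$ be a ball of radius $\rho$, let $0<\theta<1$, and let $w$ be smooth and solenoidal on $\overline B$. There is a solenoidal field $\widetilde w\in C_c^\infty(B)$ such that $\widetilde w=w$ on $\theta B$ and
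$$
|\nabla\widetilde w|_2\le C_\theta\bigl(\|\nabla w\|_{L_2(B)}+\rho^{-1}\|w\|_{L_2(B)}\bigr).
$$
\end{lemma}

\begin{proof}
By scaling we may take $\rho=1$. Choose $\eta\in C_c^\infty(B)$ equal to $1$ near $\theta\overline B$. The function $\dv(\eta w)=\nabla\eta\cdot w$ has zero mean and compact support in the shell $B\setminus\theta\overline B$. Bogovskii's operator \cite[Section~III.3]{GA} yields a smooth field with this divergence and compact support in the shell, whose $H^1$ norm is at most $C_\theta\|w\|_{L_2(B)}$. Subtract this field from $\eta w$.
\end{proof}

\begin{lemma}\label{l6}
Let $\Gamma\subset\Omega$ be a smooth embedded compact arc, and let $A\subset\Omega$ be a compact set containing its endpoints. Let $w$ be a smooth solenoidal field in $\Omega$ that vanishes near $A$. For each $\varepsilon>0$ there is $\widetilde w\in\VV$, supported in the $\varepsilon$-neighborhood of $\Gamma$, such that $\widetilde w=w$ near $\Gamma$, $\widetilde w=0$ on $A$, and $\|\widetilde w\|<\varepsilon$.
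\end{lemma}

\begin{proof}
Straighten a tubular neighborhood of $\Gamma$ by a diffeomorphism, and transform fields by the Piola rule. This preserves solenoidality and supports, and changes $H^1$ norms by a bounded factor. So we may assume that $\Gamma=\{x'=0,\ 0\le x_3\le1\}$, where $x'=(x_1,x_2)$.

Put $a=(-x_2\alpha,\,x_1\alpha,\,\beta)$, where
$$
\alpha=\int_0^1t\,w_3(tx',x_3)\,dt,\qquad
\beta=\int_0^1\bigl(x_2w_1(tx',x_3)-x_1w_2(tx',x_3)\bigr)\,dt .
$$
Using $\dv w=0$, one checks that $\curl a=w$. Also $|a|\le C|x'|$, and $a$ vanishes on every disc $\{|x'|\le\tau,\ x_3={\rm const}\}$ on which $w$ vanishes. For small $\tau$ this includes all such discs that come sufficiently close to $A$, in particular those near the two ends.

Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Put $\eta(x')=\chi(\log|x'|/\log\tau)$. Define $\widetilde w=\curl(\eta a)$ for $0\le x_3\le1$, and $\widetilde w=0$ elsewhere. Only the bound on the norm remains to be checked. The derivatives of $\eta$ are supported in $\{\tau^2\le|x'|\le\tau\}$, where
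$$
|\nabla\eta|+|x'||\nabla^2\eta|\le\frac{C}{|x'|\,|\log\tau|}.
$$
Hence $\|\widetilde w\|^2\le C(\tau^2+1/|\log\tau|)$, which tends to zero with $\tau$.
\end{proof}

{\bf Proof of Proposition~\ref{p1}.}
Let $y=\bM(v)+\xi_q$. By (ii), (iii) and dominated convergence,
\begin{equation}\label{e13}
\bM(v_n)+\xi_{q_n}\to y\ \text{ in }V'\quad\text{if }v_n\to v\text{ in }V,\ \ |q_n|\le1,\ \ q_n\to q\text{ in measure}.
\end{equation}

{\bf Step 1.} We reduce to the case $v\in\VV$. Let $Z=\{x\in\Omega:\E(v)=0\}$, and fix $\theta\in(0,1)$ and $\delta>0$. We may assume $C_\theta\ge1$. Choose an open set $O$ with $Z\subset O\subset\Omega$ and a field $w\in\VV$ such that
$$
\|\E(v)\|_{L_2(O)}+\|w-v\|\le\delta/C_\theta .
$$
By Vitali's theorem, finitely many disjoint balls $B_k\subset O$ cover $O$ up to a set of measure less than $\delta$. Let $\rho_k$ be their radii. Korn's inequality provides rigid motions $\ell_k$ such that
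$$
\|\nabla(w-\ell_k)\|_{L_2(B_k)}+\rho_k^{-1}\|w-\ell_k\|_{L_2(B_k)}\le C\|\E(w)\|_{L_2(B_k)} .
$$
Apply Lemma~\ref{l5} to $\ell_k-w$ in each $B_k$, and add the resulting fields to $w$. We obtain $v'\in\VV$ with $\|v'-v\|\le C\delta$. Moreover, $\E(v')=0$ on $Z$, except on a set of measure at most $\delta+(1-\theta^3)|\Omega|$.

Put $q'=\E(v')/|\E(v')|$ where $\E(v')\neq0$, and $q'=q$ elsewhere. Then $\xi_{q'}\in\partial\phi(v')$. As $\delta\to0$ and $\theta\to1$, we have $q'\to q$ in measure, both on $Z$ and on its complement. In view of \eqref{e13}, we may assume from now on that $v\in\VV$. We may also assume $v\ne0$, since otherwise \eqref{e10} is trivial. Constants below may depend on $v$ and $\Omega$, but not on the small parameter $s$.

{\bf Step 2.} We choose the positions of the pendulums. Put
$$
\rho=s^{5/2},\qquad\delta=s^{1/2}.
$$
Consider the cubes $Q$ of a grid of side $s$ that meet the support of $v$. There are at most $Cs^{-3}$ of them, and for small $s$ their distance from $\partial\Omega$ is bounded below. Let $c_Q$ be the center of $Q$. To each cube attach two indices $j$. To these attach two orthonormal vectors $e_j\perp v(c_Q)$, and two points $x_j$ such that the balls $B(x_j,\rho)$ are disjoint and lie in $Q$.

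Let $z_j^0$ be the first point of $\partial\Omega$ on the ray $x_j+te_j$, $t>0$. Choose successively points $z_j\in\partial\Omega\cap B(z_j^0,\delta)$ at mutual distances at least $3\rho$. This is possible for small $s$. Indeed, by (i) the available piece of boundary has area at least $c\delta^2=cs$, while the earlier points exclude an area of at most $Cs^{-3}\rho^2=Cs^2$.

By (i), there is $\kappa=\kappa(\Omega)\in(0,\frac12)$ such that each $B(z_j,\rho)$ contains a ball $B(p_j,2\kappa\rho)\subset\Omega$ and also a ball of radius $2\kappa\rho$ outside $\Omega$. Set
$$
B_j=B(x_j,\kappa\rho),\qquad B_j'=B(p_j,\kappa\rho),\qquad n_j=\frac{p_j-x_j}{|p_j-x_j|}.
$$
Then $|n_j-e_j|\le C\delta$. All the balls $2B_j$ and $2B_j'$ are disjoint, and $v=0$ on $2B_j'$.

{\bf Step 3.} We make the flow rigid on the pendulums. Consider the rotations
$$
\ell_j(x)=\omega_j\times(x-p_j),\qquad\omega_j=\frac{(x_j-p_j)\times v(x_j)}{|x_j-p_j|^2}.
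$$
They satisfy $|\omega_j|\le C$ and $\ell_j(x_j)=v(x_j)-(v(x_j)\cdot n_j)n_j$. Hence $|\ell_j-v|\le C\delta$ on $2B_j$, and $|\ell_j-v|\le C\rho$ on $2B_j'$. Apply Lemma~\ref{l5} with $\theta=3/4$ to $\ell_j-v$ in these balls, and add the results to $v$. We get a field $v'\in\VV$ that equals $\ell_j$ on $\frac32B_j\cup\frac32B_j'$ and satisfies
$$
\|v'-v\|^2\le Cs^{-3}(\rho^3+\rho\delta^2)\le Cs^{1/2}.
$$

Join $x_j$ to $p_j$ by pairwise disjoint smooth embedded arcs $\Gamma_j\subset\Omega$, where $\Gamma_j$ avoids $\overline{B_k}\cup\overline{B_k'}$ for $k\ne j$. Such arcs exist because removing finitely many disjoint closed balls leaves $\Omega$ connected, and arcs in general position in $\mathbb{R}^3$ do not meet.

Apply Lemma~\ref{l6} to $\Gamma_j$, with $A=\overline{B_j}\cup\overline{B_j'}$ and $w=\ell_j-v'$, and add the results to $v'$. We take $\varepsilon$ so small that three conditions hold. The $\varepsilon$-neighborhoods of the arcs are disjoint and avoid the balls with other indices. Their total measure is less than $s$. The norms of the added fields sum to less than $s$. The resulting field $v_1\in\VV$ satisfies
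\begin{equation}\label{e14}
\|v_1-v\|\le Cs^{1/4}.
\end{equation}
It equals $\ell_j$ on a connected open set $K_j$, the union of $B_j$, $B_j'$ and a thin neighborhood of $\Gamma_j$.

Let $K=\bigcup_jK_j$. Put $q_1=0$ on $K$, $q_1=\E(v_1)/|\E(v_1)|$ where $\E(v_1)\ne0$, and $q_1=q$ elsewhere. Then $\xi_{q_1}\in\partial\phi(v_1)$, and $q_1=q$ outside a set of measure $O(s)$. By \eqref{e13}, the points $y_1=\bM(v_1)+\xi_{q_1}$ tend to $y$ as $s\to0$. It remains to prove that $y_1$ is locked when $s$ is small.

{\bf Step 4.} We show that, for small $s$,
\begin{equation}\label{e15}
|b(h,v_1,h)|\le\tfrac m4\|h\|^2\qquad\text{if }h\in V\text{ and }\E(h)=0\text{ on }K .
\end{equation}
Let $h_j$, $h_j'$ and $h_Q$ be the means of $h$ over $B_j$, $B_j'$ and $Q$. The field $h$ is a rigid motion on $K_j$, so
$$
(h_j-h_j')\cdot n_j=0 .
$$
Since $h$ vanishes on a fixed portion of $B(z_j,\rho)$, Poincar\'e's inequality gives
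$$
|h_j'|^2\le C\rho^{-1}\int_{B(z_j,\rho)}|\nabla h|^2\,dx .
$$
In the cube $Q$ to which $j$ is attached, the scale-invariant Sobolev--Poincar\'e inequality gives
$$
|h_j-h_Q|^2\le|B_j|^{-1/3}\|h-h_Q\|^2_{L_6(Q)}\le C\rho^{-1}\int_Q|\nabla h|^2\,dx .
$$
The balls $B(z_j,\rho)$ are disjoint. Therefore
$$
\sum_js^3|h_Q\cdot n_j|^2\le Cs^3\rho^{-1}\|h\|^2=Cs^{1/2}\|h\|^2 .
$$
Replacing $n_j$ by $e_j$ costs at most a factor $2$ and an extra term $C\delta^2|h|_2^2$.

Next, $|h_Q\times v(c_Q)|^2=|v(c_Q)|^2\sum|h_Q\cdot e_j|^2$, where the sum is over the two indices attached to $Q$. We also have $|v-v(c_Q)|\le Cs$ on $Q$ and $\|h-h_Q\|_{L_2(Q)}\le Cs\|\nabla h\|_{L_2(Q)}$. Summing over the cubes, we find
$$
|h\times v|_2^2\le Cs^{1/2}\|h\|^2 .
$$
The identity $(h\cdot\nabla)h=\curl h\times h+\frac12\nabla|h|^2$ now yields
$$
|b(h,v,h)|=|b(h,h,v)|=\Bigl|\int_\Omega\curl h\cdot(h\times v)\,dx\Bigr|\le Cs^{1/4}\|h\|^2 .
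$$
By \eqref{e14}, the same bound holds for $b(h,v_1-v,h)$. This proves \eqref{e15}.

{\bf Step 5.} Fix such an $s$, and put $I(h)=\int_Kg|\E(h)|\,dx$. We claim that, for some $C_1>0$,
\begin{equation}\label{e16}
-b(h,v_1,h)\le\tfrac m2\|h\|^2+C_1I(h)^2\qquad\forall h\in V .
\end{equation}
Otherwise there are $h_n$ with $\|h_n\|=1$ and $-b(h_n,v_1,h_n)>\frac m2+nI(h_n)^2$. A subsequence converges weakly in $V$ and strongly in $L_4$ to some $h$. Then $\|h\|\le1$, $I(h)=0$ and $-b(h,v_1,h)\ge\frac m2$. Since $g>0$ almost everywhere, $\E(h)=0$ on $K$. This contradicts \eqref{e15}.

By \eqref{e9}, $I(h)\le\Delta_{y_1}(h)$. If $C_1I(h)\le1$, then \eqref{e16} implies \eqref{e10} for $y_1$. If $C_1I(h)>1$, then with $C_2=\|\nabla v_1\|_{L_\infty}$ we have
$$
-b(h,v_1,h)\le C_2|h|_2^2\le\frac1{C_1}+C_1C_2^2|h|_2^4\le I(h)+C_1C_2^2|h|_2^4 .
$$
Thus $y_1$ is locked. Proposition~\ref{p1} and Theorem~\ref{t1} are proved.\hfill$\Box$

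\section{Proof of finiteness for almost every force}

{\bf Proof of Theorem~\ref{t2}.}

{\bf Step 1.} For a regular force the indices $\pm1$ sum to $1$, so their number is odd. Let $f'$ be close to $f$. Since $\bF$ is proper, every point of $\bF^{-1}(f')$ is close to $\bF^{-1}(f)$. Since the indices are nonzero, every point of $\bF^{-1}(f)$ has a point of $\bF^{-1}(f')$ nearby. Now \eqref{e7} gives (a).

{\bf Step 2.} We reduce the equation to finitely many dimensions. Let $\Pi$ be the projection of $V$ onto the ball $\{\|v\|\le\Lambda/m\}$, and put $\bK(y)=\bB(\Pi\bR y)$. Since $\Pi v$ is a multiple of $v$, we have $\langle\bB(\Pi v),v\rangle=0$. So the first bound in \eqref{e8} also holds for solutions of $y+\bK(y)=f$. Consequently, for $\|f\|_*<\Lambda$ the maps $I+\bK$ and $\bF$ have the same preimages of $f$ and coincide near them.

The set $\mathcal C=\{\bL_ah:\|a\|\le\Lambda/m,\ \|h\|\le1/m\}$ is precompact in $V'$, because $V\hookrightarrow L_4$ is compact. Choose a finite-dimensional subspace $X\subset Y$ such that every point of $\mathcal C$ is within distance $\frac12$ of $X$. Let $\bP$ be the orthogonal projection of $V'$ onto $X$.

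By \eqref{e4}, the map $(I-\bP)\bK$ has Lipschitz constant at most $\frac12$. Hence $\mathbf G=I+(I-\bP)\bK$ is a bi-Lipschitz homeomorphism of $V'$, and
$$
I+\bK=\Psi\circ\mathbf G,\qquad\Psi=I+\Phi,\qquad\Phi=\bP\bK\mathbf G^{-1}\colon V'\to X .
$$
The map $\Phi$ is bounded and Lipschitz, with constants depending only on $\Omega,m,\Lambda$. The map $\Psi$ sends each translate of $X$ into itself.

{\bf Step 3.} Let $\mathcal B$ be the Borel set of points $z\in V'$ at which the restriction of $\Psi$ to $z+X$ has no derivative or has a singular derivative. By Lemma~\ref{l2}, the set $\mathcal N=\Psi(\mathcal B)$ meets each translate of $X$ in a Lebesgue null set.

Let $\|f\|_*<\Lambda$, $f\notin\mathcal N$ and $\Psi(z)=f$. Write a point near $z$ as $z'=z+\zeta+\zeta'$, with $\zeta\in X$ and $\zeta'\perp X$. Then $\zeta'=(I-\bP)(\Psi(z')-f)$. Since the derivative along $X$ is invertible,
$$
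c\|\zeta\|_*\le\|\Psi(z+\zeta)-f\|_*\le\|\Psi(z')-f\|_*+C\|\zeta'\|_* .
$$
This proves \eqref{e7} at $y=\mathbf G^{-1}z$. The compact set $\bF^{-1}(f)$ therefore consists of isolated points and is finite.

By Lemma~\ref{l1}, the index of $\Psi$ at $z$ is the sign of the Jacobian along $X$. Hence the index of $\bF$ at $y$ is $\pm1$, and $f$ is regular. The integral bound in (b) follows from Lemma~\ref{l2} and the bounds on $\Phi$. This proves (b), and with it the density of regular forces.

{\bf Step 4.} Let $\gamma$ be a nondegenerate Gaussian measure on $V'$. Take for $Y$ its Cameron--Martin space. This space is dense, and translations by its elements preserve $\gamma$-null sets \cite{BO}. The set $\mathcal N$ is analytic, hence universally measurable. By Fubini's theorem and Step 3,
$$
\int_X\gamma(\mathcal N-u)\,du=0 .
$$
So $\gamma(\mathcal N-u)=0$ for some $u\in X$, and hence $\gamma(\mathcal N)=0$. Letting $\Lambda$ run through the integers proves (c) on $V'$. The natural map $L_2\to V'$ is continuous and has dense range, so it sends nondegenerate Gaussian measures to nondegenerate ones. This gives (c) on $L_2$.\hfill$\Box$

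\section{Proof of the alternative for generic forces}

{\bf Proof of Theorem~\ref{t3}.}

{\bf Step 1.} For a regular force the indices $\pm1$ sum to $1$. So it has more than one steady flow exactly when some index is $-1$, that is, when it lies in $\mathcal U$.

The sets $\{f:\operatorname{diam}S(f)<1/n\}$ are open, because $\bF$ is proper. They contain all regular forces outside $\mathcal U$, so they are dense in $V'\setminus\overline{\mathcal U}$. Thus uniqueness is residual in $V'\setminus\overline{\mathcal U}$. The set $\partial\mathcal U$ is nowhere dense. It remains to work inside $\mathcal U$.

{\bf Step 2.} Call $(W,D)$ a \emph{negative pair} if $W$ is a nonempty open set of forces and $\deg(\bF,D,f)<0$ for all $f\in W$. We show that such a pair can be split in two.

The open set $D\cap\bF^{-1}(W)$ is nonempty. By Proposition~\ref{p1} it contains a locked point $y_1$. Let $D_+$ be a small ball around $y_1$ with $\overline{D_+}\subset D$. Let $T$ be any sufficiently small closed ball in $H$ centered at $\bR y_1$. By Lemma~\ref{l4}, there is an open neighborhood $W_1\subset W$ of $\bF(y_1)$ such that, for all $f\in W_1$,
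\begin{itemize}
\item $\deg(\bF,D_+,f)=1$;
\item the ball $T$ is trapping;
\item every solution $y$ of $\bF(y)=f$ with $\bR y\in T$ lies in $D_+$.
\end{itemize}

Take a regular force $f_1\in W_1$. By additivity,
$$
\deg(\bF,D\setminus\overline{D_+},f_1)\le-2 .
$$
Hence $D\setminus\overline{D_+}$ contains two solutions of index $-1$, and their velocities lie outside $T$. Surround these solutions by arbitrarily small balls $D_0$ and $D_1$ that have disjoint closures contained in $D$ and satisfy $\bR(D_i)\cap T=\varnothing$. For a small open neighborhood $W'\subset W_1$ of $f_1$, both $(W',D_0)$ and $(W',D_1)$ are negative pairs.

{\bf Step 3.} We describe a strategy for the second player in Lemma~\ref{l3}, in the space $\mathcal U$. After the opponent's first move, shrink the chosen set so that it forms a negative pair with some set $D_\varnothing$. Before our $n$th move we then have sets $D_\alpha$, indexed by the binary words $\alpha$ of length $n-1$, each forming a negative pair with the current set of forces.

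Apply Step 2 to these sets one after another, shrinking the set of forces each time. This produces balls $D_{\alpha0}$ and $D_{\alpha1}$ of radius less than $1/n$. Our move is the final set of forces $W_n$.

Let $T_n$ be the trapping ball that arises in splitting $D_{0\dots0}$. By construction its center lies outside $T_1\cup\dots\cup T_{n-1}$. We take $T_n$ small enough to be disjoint from these balls.

Let $f\in\bigcap_nW_n$. All the balls $T_n$ are trapping for $f$. Each $D_\alpha$ contains a solution of $\bF(y)=f$. Along an infinite binary word the closed balls shrink to a point, which is a solution by continuity. These points form a Cantor set, and $\bR$ embeds it in $S(f)$. By Lemma~\ref{l3}, the property in (b) is residual in $\mathcal U$.

Finally, every force in $W_n$ has at least $2^n$ steady flows, and the game may start in any nonempty open subset of $\mathcal U$. This proves the last assertion.\hfill$\Box$

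\section{Proof that the second alternative occurs}
For a smooth subdomain $G\subset\Omega$ put $V_G=\{h\in V:h=0\text{ a.e. outside }G\}$. For constant $\mu$ define the Stokes solution operator $\bR_G\colon V'\to V_G$ by
$$
\mu(\bR_Gy,k)=\langle y,k\rangle\qquad\forall k\in V_G .
$$

\begin{lemma}\label{l7}
There are a round solid torus $G$, compactly contained in a ball in $\Omega$, and a bounded field $a$ such that $I+\bL_a\bR_G$ is invertible on $V'$ and has index $-1$. In cylindrical coordinates $(r,\vartheta,z)$ about the axis of $G$, the field is $a=\lambda r^{-3}e_\vartheta$ in $G$ for some $\lambda>0$, and $a=0$ outside $G$.
\end{lemma}

\begin{proof}
Let $a_0=r^{-3}e_\vartheta$ in $G$, and let $\mathbf N=\bR_G\bL_{a_0}$, acting on $V_G$. This compact operator has the same nonzero eigenvalues as $\bL_{a_0}\bR_G$, with the same algebraic multiplicities. A similarity transformation of $G$ multiplies all eigenvalues by one positive factor. So we may study the torus whose meridional section is the disc $\Sigma=\{(r-\ell)^2+z^2<1\}$, with $\ell$ large, and rescale it into $\Omega$ afterwards.

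The operator $\mathbf N$ commutes with rotations about the axis. Hence the space of axisymmetric fields and its orthogonal complement are invariant. In the complement, the generalized eigenspace of a nonzero real eigenvalue is a real representation of the circle group without nonzero fixed vectors. Its dimension is therefore even.

For axisymmetric $h,k\in V_G$, direct computation gives Yudovich's identity
$$
\langle\bL_{a_0}h,k\rangle=-2\int_Gr^{-4}(h_\vartheta k_r+h_rk_\vartheta)\,dx .
$$
So $\mathbf N$ is symmetric on axisymmetric fields. We claim that, for large $\ell$, its least eigenvalue there is negative and simple.

Axisymmetric fields in $V_G$ have the form $h=\frac\ell r(\psi_ze_r-\psi_re_z)+\chi e_\vartheta$, with $\psi\in H^2_0(\Sigma)$ and $\chi\in H^1_0(\Sigma)$. On $\Sigma$ we have $r/\ell=1+O(1/\ell)$. As $\ell\to\infty$, the Rayleigh quotient of $-\mathbf N$, multiplied by a suitable positive factor, therefore converges uniformly to
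$$
\frac{2\int_\Sigma\chi\,\psi_z}{\int_\Sigma\bigl(|\Delta\psi|^2+|\nabla\chi|^2\bigr)} .
$$
The two largest minimax values of this quotient are the first two singular values $\sigma_1\ge\sigma_2$ of $\partial_z\colon H^2_0(\Sigma)\to H^{-1}(\Sigma)$. Here $H_0^2$ is normed by $|\Delta\psi|_2$ and $H^1_0$ by $|\nabla\chi|_2$. It suffices to show that $\sigma_1>\sigma_2$.

Since $\|\psi_z\|_{H^{-1}}\le|\psi|_2$, we have $\sigma_2\le\nu_2^{-1/2}$, where $\nu_2$ is the second eigenvalue, counted with multiplicity, of the clamped plate on the unit disc. Its classical value is given by $\nu_2^{1/2}=21.26\ldots$, see \cite[Section~2.1]{LE}.

Now let $\varrho$ be the distance from the center of $\Sigma$, and let $\psi=\psi(\varrho)$ have mean $\bar\psi$ over $\Sigma$. The solution of $\Delta\chi=\psi_z$ in $H_0^1(\Sigma)$ is $\chi=z\varrho^{-2}\int_0^\varrho t(\psi(t)-\bar\psi)\,dt$. It follows that $\|\psi_z\|_{H^{-1}}^2=\frac12\int_\Sigma(\psi-\bar\psi)^2$. For $\psi=(1-\varrho^2)^{5/2}$ we obtain
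$$
\|\psi_z\|^2_{H^{-1}}=\frac{25\pi}{588},\qquad\int_\Sigma|\Delta\psi|^2=\frac{75\pi}4 .
$$
The ratio is $1/441$. Thus $\sigma_1\ge1/21>\sigma_2$, and the claim follows.

Choose $\lambda>0$ so that exactly one axisymmetric eigenvalue of $\lambda\mathbf N$ is less than $-1$, and so that $-1$ is not an eigenvalue of $\lambda\mathbf N$ on $V_G$. The first condition holds on an interval, and the second excludes only a discrete set. The total multiplicity below $-1$ is then odd, and Lemma~\ref{l1} applies.
\end{proof}

{\bf Proof of Theorem~\ref{t4}.}

{\bf Step 1.} Take $G$ and $a$ from Lemma~\ref{l7}, and let $\Sigma$ be the meridional section of $G$. For $0<\varepsilon<1$ we construct $v\in V_G$ such that
$$
\|v-a\|_{L_4}\le\varepsilon,\qquad|\E(v)|\ge1/\varepsilon\ \text{ a.e. in }G .
$$
Let $v=r\omega(r,z)e_\vartheta$ in $G$, so that $|\E(v)|=r|\nabla\omega|/\sqrt2$. Put $\omega=\omega_0+n\dist(\cdot,\Sigma_n)$. Here $\omega_0\in C_c^\infty(\Sigma)$ is close to $\lambda r^{-4}$ in $L_4$, and $\Sigma_n$ is the union of $\partial\Sigma$ with the lines of a square grid of side $n^{-2}$. The second term of $\omega$ is at most $1/n$, and its gradient has length $n$ almost everywhere. So a large $n$ gives the required field.

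Put $q=\E(v)/|\E(v)|$ in $G$ and $q=0$ outside $G$, and let $y=\bM(v)+\xi_q$.

{\bf Step 2.} We examine $\bR$ near $y$. For $\zeta\in V'\setminus\{0\}$ write $y+\zeta=\bM(v+h)+\xi_{q'}$, where $v+h=\bR(y+\zeta)$ and $q'$ satisfies \eqref{e6} for $v+h$. Then $\|h\|\le\|\zeta\|_*/\mu$. In $G$ we have
$$
|q'-q|\le2|\E(h)|/|\E(v)|\le2\varepsilon|\E(h)| .
$$
Let $\bP_G$ be the orthogonal projection of $V$ onto $V_G$. Testing with fields in $V_G$ and using $g\in L_\infty$, we get
\begin{equation}\label{e17}
\|\bP_Gh-\bR_G\zeta\|\le C\varepsilon\|\zeta\|_*,
\end{equation}
where $C$ does not depend on $\varepsilon$.

By \eqref{e9} and \eqref{e11},
$$
\int_{\Omega\setminus G}g|\E(h)|\,dx\le\langle\zeta,h\rangle\le\|\zeta\|_*^2/\mu .
$$
So, as $\zeta\to0$, every weak limit point of $h/\|\zeta\|_*$ is a rigid motion on the connected set $\Omega\setminus\overline G$. By \eqref{e3} it vanishes there, and thus it belongs to $V_G$. Since $\bL_v$ is compact,
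\begin{equation}\label{e18}
\|\bL_v(h-\bP_Gh)\|_*=o(\|\zeta\|_*) .
\end{equation}

{\bf Step 3.} By \eqref{e4}, $\bF(y+\zeta)-\bF(y)=\zeta+\bL_vh+\bB(h)$. From \eqref{e17}, \eqref{e18} and the bound $\|\bL_v-\bL_a\|\le C\varepsilon$ we obtain
$$
\|\bF(y+\zeta)-\bF(y)-(I+\bL_a\bR_G)\zeta\|_*\le(C\varepsilon+o(1))\|\zeta\|_*\qquad\text{as }\zeta\to0,
$$
again with $C$ independent of $\varepsilon$. Fix $\varepsilon$ so small that $C\varepsilon\|(I+\bL_a\bR_G)^{-1}\|<1$. The linear homotopy then shows that $y$ is an isolated solution with the same index as $I+\bL_a\bR_G$, namely $-1$. Hence $\bF(y)\in\mathcal U$.\hfill$\Box$

\end{document}
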